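# Polynomial-Time Discovery of the Latent Capabilities of Recursive Agents from Opaque Memory Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box agent may rely on subroutines that no command invokes and whose calls and returns are invisible. We study stochastic agents with a hidden call stack that act once per step, announce termination, and pass results to callers only through the environment. The assessor can save opaque snapshots of the agent's memory and resume them in previously visited states. We show that, with high probability, a terminating run yields a short list of callable routines that includes every subroutine used in that run. The cost does not depend on the size of the environment or of the agent. We then reduce learning the hidden hierarchy to learning flat rules. If the rules are efficiently learnable online and each subroutine occurs with inverse-polynomial probability in short terminating runs, then all subroutines can be learned in total variation, over a given horizon and from any given start distribution, in polynomial time. In finite environments the agent's runs can be learned without these two assumptions, in time polynomial in the numbers of states, actions and subroutines and in the expected run length. No rank, separation or identifiability condition is needed.

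## 1 Introduction

This paper studies how to discover the capabilities that a black-box AI system (BBAI) uses internally. An agent asked to serve coffee may call a routine that opens cupboards, which may call another that clears obstacles. To judge how the agent generalizes, we want to know what the second routine would do in a room where it has never been called. Yet we cannot invoke it, and we cannot see where it begins or ends.

Bramblett et al. (2025) model capabilities as latent options and assess them with a simulator that can revert to visited states. Their method, MCQS, proposes capabilities from observed changes in ground atoms and requests each one from the agent. A subroutine that cannot be requested is outside its reach. Its guarantees are asymptotic, and its worst-case cost is quadratic in the number of symbolic states.

We address these limitations for recursive agents, using one additional operation: the agent's memory can be saved and resumed independently of the environment. Snapshots cannot be read or compared. Some additional operation is necessary, since reverting only the environment leaves the problem as hard as learning parity with noise.

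Two observations underlie our approach. First, returns can be detected by timing. Extra work on top of a stack need not slow the agent down, because it may move the environment to a more convenient state. When that happens, we restart the comparison from the more convenient state. This can happen only polynomially often.

Second, a model of the hierarchy can supply its own distinguishing queries. Its posterior probabilities for "which subroutines were just pushed" form a polynomial set of statistics. Agreement with the extracted routines on those statistics implies agreement in total variation.

Our contributions are: (1) a procedure that extracts callable subroutines from a terminating run in any environment (Theorem 1); (2) a polynomial-time reduction from learning a hidden hierarchy to learning flat rules, provided every subroutine is occasionally witnessed (Theorem 2); (3) a polynomial-time algorithm for finite environments and bounded expected run length that needs no witnessing assumption (Theorem 3); and (4) consequences for symbolic rule lists and probabilistic grammars (Sec. 4).

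## 2 Formal Framework

The environment has a countable set $X$ of observable states, a set $A$ of $K$ actions, and an unknown kernel $P(x'\mid x,a)$. Its simulator can reset, step, and revert to any visited state. A representation function $\alpha$ maps each state to the atoms of a vocabulary $V$ that hold in it. We write $\Gamma^{\le2}$ for the words over $\Gamma$ of length at most two, including the empty word $\varnothing$.

**Definition 1.** A *recursive agent* has a set $\Gamma$ of *frames*, a start frame $F_0$, and rules $\mu_F(\cdot\mid x)\in\Delta(A\times\Gamma^{\le2})$. Its memory is a stack, written top first and initially $F_0$. In one *tick* from state $x$ and stack $F\beta$, it draws $(a,w)\sim\mu_F(\cdot\mid x)$, executes $a$, and changes its stack to $w\beta$. It signals *done* when the stack becomes empty.

A frame is a position in a subroutine, together with its local variables. Words of length zero, one and two represent returning, continuing and calling. This covers options (Sutton et al. 1999) that call options to any depth, subject to two restrictions. Every tick emits an action, possibly a no-op, and a callee affects its caller only through the environment. The *latent capability* $F$ is the agent's behavior from the one-frame stack $F$.

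The assessor observes states, actions and the done signal. It may take a *snapshot* of the stack between ticks and resume it, with fresh randomness, in any visited state. Snapshots support no other operation.

### 2.1 Latent Capability Learning Problem

A *routine* is a procedure that starts in a visited state, emits one action per tick, and signals its return. The empty routine returns immediately, and a word of routines runs them in order.

Fix a horizon $H$. Let $Y_r(x)$ be the law of the trajectory $(a_1,x_1,\dots,a_l,x_l)$ of routine $r$ from $x$, cut after $H$ ticks and flagged according to whether $r$ returned. We seek an explicit recursive agent $M$ that has, for each $F$, a frame $e$ whose law $M_e(x)$ is close to $Y_F(x)$ in total variation (TV). This controls all symbolic effects and side effects, since they are functions of the trajectory.

The next condition asks that the rules be learnable when the stack is not hidden.

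**Definition 2.** A *flat learner* for a class $\mathcal G$ of functions $X\to[0,1]$ is a deterministic algorithm that takes $\eta>0$ and maintains a predictor $\hat g:X\to[0,1]$. It is updated by *corrections*. A correction for a target $g$ is a pair $(x,y)\in X\times[0,1]$ with
$$|y-g(x)|\le\eta\quad\text{and}\quad|\hat g(x)-y|>3\eta.$$
For each $g\in\mathcal G$, every sequence of corrections must have length at most $B=B(\eta)$. Both $B$ and the time per operation, on arbitrary inputs, are polynomial in $1/\eta$ and a size parameter $s$ that also bounds the description length of a state.

An agent is *flat-learnable* if we have a flat learner for a class containing
$$x\mapsto\textstyle\sum_w\mu_F(a,w\mid x)\,\varphi(w)$$
for all $F$, $a$ and $\varphi:\Gamma^{\le2}\to[0,1]$.

## 3 Snapshot Query Synthesis

Snapshot Query Synthesis (SQS) first extracts candidate capabilities from recorded runs. It then builds a model over these candidates and repeatedly tries to falsify it. All estimates in this section are empirical means of $[0,1]$-valued experiments.

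### 3.1 Capability Discovery

Let $\lambda=1-1/(2H)$. The *completion value* of stack $\sigma$ in state $x$ is
$$W(x,\sigma)=\mathbb E[\lambda^T],$$
where $T$ is the number of ticks until done and $\lambda^\infty=0$. For $v\in(0,1)$, put $\iota=v/(2H)$ and $\theta=\iota/32$. Let $H_1$ be the least integer with $\lambda^{H_1}\le\theta/2$. Runs cut at $H_1$ ticks suffice to estimate $W$ within $\theta$.

**Procedure $\mathrm{Same}(\sigma,\beta,y)$.** Repeat the following $\lceil4/\iota\rceil$ times, and then return *true*.

1. Estimate $W(y,\sigma)$ and $W(y,\beta)$ within $\theta$. If the estimates differ by more than $2\theta$, return *false*.
2. Run $\sigma$ from $y$ repeatedly, for at most $H_1$ ticks each time. Estimate $W(y',\beta)$ within $\theta$ at every state $y'$ reached. Replace $y$ by the state with the largest estimate.

Consider a recorded run $(x_0,\sigma_0),\dots,(x_T,\sigma_T)$ that finishes at $T\le H$. Each pair $i<j$ defines a routine $e_{ij}$, called an *entry*. It resumes $\sigma_i$ in the requested state. After each tick, it returns if the agent is done, or if $j<T$ and $\mathrm{Same}(\text{current snapshot},\sigma_j,x_j)$ is true. The simulator is restored after each check.

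Some entries execute true frames. Others are spurious, and the learner is not told which.

### 3.2 Hypothesis Space

The inputs are $H$, an accuracy $\varepsilon$, a confidence $\delta$, a frequency bound $\rho$, and start distributions $\nu_0$ and $\nu$ that the simulator can sample. SQS sets $v=\rho/4$ and records
$$N=\lceil(2/\rho)\ln(3H/(\rho\delta))\rceil$$
runs from $\nu_0$. Let $E_0$ contain the entries of the runs that finish within $H$ ticks, along with the entry $e_0$ that runs a fresh agent until done. Put $m=|E_0|\le NH^2+1$.

The frames of the model are the *live* entries $E$, initially all of $E_0$. Its start frame is $e_0$. A *move* $(a,u)\in\mathcal Z=A\times E^{\le2}$ performs $a$ and then runs $u$. Every $c\in E\cup\mathcal Z$ has a real law $Y_c$ and a model law $M_c$. We use the parameters
$$d=K(m^2+m+1),\qquad\gamma=\frac{\varepsilon^2}{4H^2d},\qquad\xi=\frac{\gamma}{8HK},\qquad\kappa=\frac{\xi^2}{8},\qquad\eta=\frac{\xi}{17\sqrt J},$$
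where $J=O(d\log(d/\kappa))$ is the least positive integer with $2^J>(1+J/\kappa)^d$.

A *test* $t$ runs a given routine $r$ from a saved state and assigns its trajectory a possibly random score in $[0,1]$. Let $t(r)$ be the expected score. The *residual* of an entry is the routine that remains after its first tick and return check. Define
$$g_{e,a,t}(x)=\mathbb E\big[\mathbf 1\{\text{the first action of }e\text{ at }x\text{ is }a\}\cdot t(\text{residual})\big].$$
This can be estimated by resuming the residual in the saved state of $t$.

Each entry $e$ has a list $\mathcal T_e$ of tests, initially empty. For each $t\in\mathcal T_e$, SQS stores estimates $\hat t(u)$ of $t(u)$ within $\eta$ for all $u\in E^{\le2}$, and one flat learner $\hat g_{e,a,t}$ per action. The model's rule is the solution, by a fixed deterministic solver, of the linear program
$$p_e(\cdot\mid x)\in\arg\min_{p\in\Delta(\mathcal Z)}\ \max_{a\in A,\ t\in\mathcal T_e}\Big|\sum_up(a,u)\,\hat t(u)-\hat g_{e,a,t}(x)\Big|.\tag{1}$$
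If $\mathcal T_e$ is empty, the rule is uniform. Evaluating (1) requires no access to the agent.

### 3.3 Query Synthesis and Model Revision

For a start state $y$ and a move $z$, write $M_z(y)(\tau)=q_z(\tau)\prod_iP(x_i\mid x_{i-1},a_i)$. The agent's factor $q_z$ is computable by dynamic programming (Appendix A.3). Define the posterior statistics
$$\psi_z(\tau)=\frac{q_z(\tau)}{\sum_{z'\in\mathcal Z}q_{z'}(\tau)},\qquad 0/0=0.$$

**Audit.** To audit $y$, estimate within $\gamma/4$ every *gap*
$$\mathbb E_{M_c(y)}\psi_z-\mathbb E_{Y_c(y)}\psi_z,\qquad c\in E\cup\mathcal Z,\ z\in\mathcal Z.$$
The audit fails if some estimate exceeds $3\gamma/4$ in absolute value. In each round, SQS runs every live entry $N_1$ times from $\nu$, for at most $H$ ticks, and audits every state in those runs. (Appendix A.3 fixes $N_1$.) If no audit fails, it outputs $M$.

**Localization.** Given a failure $(y,c,z)$, repeat the following trial. Choose $k$ uniformly from $\{0,\dots,H-1\}$ and run the model of $c$ from $y$ for $k$ ticks. If it has returned, or if $c$ is a move and $k=0$, put $D=0$.

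Otherwise the model is in some state $x$ with a stack $e\omega$. Draw $a$ uniformly and $x'\sim P(\cdot\mid x,a)$. Let $t^*$ be the test that does the following:

1. It runs the given routine from $x'$, followed by the real entries of $\omega$.
2. It prepends the first $k$ ticks and $(a,x')$, and cuts the result at $H$ ticks.
3. It returns $\psi_z$ of that trajectory, using a frozen copy of the current model.

Put
$$D=\textstyle\sum_up_e(a,u\mid x)\,t^*(u)-g_{e,a,t^*}(x).\tag{2}$$
Estimate $D$ within $\xi/2$. Accept the trial if the estimate is at least $3\xi/2$ in absolute value.

**Revision.** For the accepted trial, estimate $g_{e,b,t}(x)$ within $\eta$ for all $b\in A$ and $t\in\mathcal T_e$. If an estimate differs from its predictor by more than $3\eta$, pass that one estimate to its flat learner. Otherwise add $t^*$ to $\mathcal T_e$.

If this step would be a learner's $(B+1)$-st correction or the $J$-th test of $e$, remove $e$ from $E$ instead. Removed entries remain executable inside old tests. Then begin a new round.

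## 4 Results

Proofs are in Appendix A. Running times count simulator and agent calls at unit cost.

Call a run *usable* if it finishes within $H$ ticks and $W(x_j,\sigma_j)\ge v$ for all $j$.

**Theorem 1 (Discovery).** *For every recursive agent, environment and start distribution:*

*(a) The probability that a run finishes within $H$ ticks but is not usable is at most $2v$.*

*(b) For every frame $F$ in a usable run, one of the run's at most $H^2$ entries executes the latent capability $F$ from any visited state and signals its return at the correct tick. Per tick, the error probability is at most $\delta$ and the cost is $\mathrm{poly}(H,1/v,\log(1/\delta))$.*

Here $X$ and $\Gamma$ may be infinite, and $F$ need not terminate from the state in which it is called. Our main result learns these capabilities.

**Theorem 2 (Learning).** *Consider a flat-learnable recursive agent with snapshot access. Suppose that, for each frame $F$, a run from $\nu_0$ finishes within $H$ ticks and contains $F$ with probability at least $\rho$. Let $\nu$ be any start distribution that the simulator can sample.*

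*Then SQS runs in time $\mathrm{poly}(s,K,H,1/\rho,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, it outputs a recursive agent $M$ in which every $F\in\Gamma$ has a frame $e_F$ satisfying*
$$\mathbb E_{x\sim\nu}\,\mathrm{TV}\big(Y_F(x),M_{e_F}(x)\big)\le\varepsilon.$$
*The frame $e_{F_0}$ is the start frame of $M$. The rules and likelihood factors of $M$ are computable in polynomial time without the agent.*

The distributions $\nu$ and $\nu_0$ need not be related. The theorem therefore describes each subroutine even in states where the agent would never call it.

**Corollary 1.** *Suppose each $\mu_F$ is an ordered list of rules, of which the first applicable one fires. Each rule has a condition that is a conjunction of at most $k$ literals over $V$, and an arbitrary outcome distribution. Then the agent is flat-learnable from $\alpha(x)$ with $s=(2|V|)^{O(k)}$. Under the frequency assumption of Theorem 2 and for fixed $k$, learning is thus polynomial in $|V|$, although there may be $2^{|V|}$ symbolic states.*

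In finite environments, a different fitting procedure tolerates arbitrarily rare frames.

**Theorem 3 (Finite environments).** *Suppose $X$ is finite, $|\Gamma|\le n$, and a run from $\nu$ has expected length at most $\ell$. With snapshot access, a recursive model with time-dependent rules can be learned in time $\mathrm{poly}(n,|X|,K,\ell,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, its complete runs from $\nu$ are within TV distance $\varepsilon$ of the agent's.*

**Corollary 2.** *The string distribution of every probabilistic context-free grammar in Greibach normal form is learnable in TV from snapshots of its leftmost derivations. The time is polynomial in the grammar size, the expected string length, $1/\varepsilon$ and $\log(1/\delta)$.*

The classical noisy-parity construction (Kearns et al. 1994; Mossel and Roch 2005) shows that reverting the environment is not enough.

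**Proposition 1.** *If the guarantee of Theorem 2 were achievable without snapshots, then parity with noise rate $1/4$ would be learnable in polynomial time.*

## 5 Related Work

Capability assessment (Verma et al. 2023; Bramblett et al. 2025) concerns capabilities that can be requested. It uses a weaker interface than ours and does not assume a stack. Hierarchical imitation learning may use labeled subgoals (Le et al. 2018). Without labels, Zhang and Paschalidis (2021) prove local convergence of EM for two-level options under regularity conditions, and Harvey et al. (2026) discover deeper hierarchies empirically.

Our agents are a form of recursive Markov chain (Etessami and Yannakakis 2009). Known guarantees for probabilistic grammars typically need structural queries (Nitay et al. 2021) or restricted grammars (Clark and Fijalkow 2020). Kakade et al. (2023) and Liu and Moitra (2025) learn low-rank sequence distributions from conditional samples. Recursion falls outside that class: emitting a random bit string followed by its reverse takes $O(H)$ frames but has rank $2^{H/2}$. Copying hidden states goes back to Larsen and Skou (1991), and Azarmehr et al. (2026) use it to distinguish states of a known chain. We know of no earlier polynomial-time guarantee for general stochastic recursive agents with hidden calls and returns.

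Several ingredients have precedents. The completion value is an analogue of the norm of a context-free process (Hirshfeld et al. 1996). Its dependence on the environment is what makes the search in Same necessary. Ishizaka (1990) generates candidate nonterminals from examples and then eliminates incorrect rules. Localization adapts the counterexample analysis of Rivest and Schapire (1993). The determinant argument is standard (Dani et al. 2008), and Golowich et al. (2025) also combine adaptively chosen tests with a predictor defined by linear programming. Liu and Moitra (2025) normalize likelihoods by a uniform mixture, as $\psi_z$ does.

## 6 Conclusions and Future Work

Opaque snapshots make the subroutines of a recursive agent callable. Once each subroutine has been witnessed, they also reduce learning the hierarchy to learning flat rules. It remains open whether Theorem 2 has a version for the agent's own runs without the frequency assumption. It is also open whether hidden return values can be handled, and whether it suffices to revert the agent and the environment together.

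## Appendix A: Formal Proofs

### A.1 Detecting Returns

We first show that Same separates a stack from all of its proper extensions.

**Lemma 1.** *Suppose $W(y,\beta)\ge v$ and $\sigma=\omega\beta$. With $\mathrm{poly}(H,1/v,\log(1/\delta))$ calls, and with probability at least $1-\delta$, $\mathrm{Same}(\sigma,\beta,y)$ returns true if and only if $\omega=\varnothing$.*

*Proof.* Use $O(\iota^{-1}\log(1/(\iota\delta)))$ runs in step 2. By Hoeffding's inequality, polynomially many samples make all estimates accurate except with probability $\delta/2$. If $\omega=\varnothing$, accurate estimates never cause step 1 to return false.

Let $\omega\ne\varnothing$. Consider an iteration with $b=W(y,\beta)\ge v$ in which step 1 does not return. Then $W(y,\sigma)\ge b-4\theta$. In a run of $\sigma$ from $y$, let $T'\ge1$ be the first tick after which the stack is $\beta$. The agent cannot finish earlier, so the Markov property gives
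$$W(y,\sigma)=\mathbb E\big[\lambda^{T'}W(x_{T'},\beta)\big].$$

Let $\pi$ be the probability that $T'\le H_1$ and $W(x_{T'},\beta)\ge b+\iota/2$. Runs with $T'>H_1$ contribute at most $\theta$ to the expectation. Since $(1-\lambda)b\ge\iota$,
$$b-4\theta\le\pi+\theta+\lambda(b+\iota/2)\le\pi+\theta+b-\iota/2.$$
Hence $\pi\ge\iota/4$.

Except with total probability $\delta/2$, step 2 sees such a state in every iteration. The state it selects has value at least $b+\iota/2-2\theta\ge b+\iota/4$. Completing all $\lceil4/\iota\rceil$ iterations would give a value above one. Therefore Same returns false. ∎

**Proof of Theorem 1.** (a) Stop the run at the first $j$ with $W(x_j,\sigma_j)<v$. Since $\lambda^H\ge1/2$, the conditional probability of finishing within $H$ further ticks is less than $2v$.

(b) Every frame in a finished run reaches the top, so $\sigma_i=F\beta$ for some $i$. A tick changes only the top frame and lowers the stack height by at most one. At the first $j>i$ with a shorter stack, we therefore have $\sigma_j=\beta$.

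When $e_{ij}$ runs from any state, its stack is $\omega\beta$, where $\omega$ evolves exactly as the stack of the latent capability $F$. If $j=T$, the done signal detects $\omega=\varnothing$. Otherwise Lemma 1 detects it, because $W(x_j,\beta)\ge v$. ∎

### A.2 Soundness and Progress of Queries

Assume the hypotheses of Theorem 2. A run that finishes within $H$ ticks contains at most $H$ distinct frames, so $|\Gamma|\le H/\rho$. By Theorem 1(a), each frame occurs in a usable run with probability at least $\rho/2$. Except with probability $\delta/3$, every frame thus occurs in a usable recorded run.

For each $F$, *designate* an entry $e_F$ given by Theorem 1(b), taking $e_{F_0}=e_0$. Extend the notation to words $e_w$. The designation is used only in the analysis.

We analyze an idealized execution in which designated entries always detect their returns correctly, and we assume for now that all estimates in Secs. 3.2 and 3.3 are accurate. Section A.3 accounts for both assumptions. In this execution $Y_{e_F}=Y_F$, and
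$$Y_{e_F}(x)=\sum_{a,w}\mu_F(a,w\mid x)\,Y_{(a,e_w)}(x),\qquad g_{e_F,a,t}(x)=\sum_w\mu_F(a,w\mid x)\,t(e_w).\tag{3}$$
Let $\bar\mu_F$ be the image of $\mu_F$ under $w\mapsto e_w$.

The first lemma shows that a failed audit can be localized, even when spurious entries are involved.

**Lemma 2.** *After a failed audit, each localization trial has $|D|\ge2\xi$ with probability at least $2\xi$. Such a trial is accepted, and every accepted trial has $|D|\ge\xi$.*

*Proof.* Let $Q_k$ be the law obtained by running the model of $c$ for $k$ ticks and then executing its stack with real entries. Then $Q_0=Y_c(y)$ and $Q_H=M_c(y)$. If $c$ is a move, $Q_0=Q_1$.

Condition on the first $k$ model ticks ending at $x$ with stack $e\omega$. Write $t_{a,x'}$ for the test built from $a$ and $x'$. The conditional means of $\psi_z$ under $Q_{k+1}$ and $Q_k$ are, respectively,
$$\sum_{a,x'}P(x'\mid x,a)\sum_up_e(a,u\mid x)\,t_{a,x'}(u)\qquad\text{and}\qquad\sum_{a,x'}P(x'\mid x,a)\,g_{e,a,t_{a,x'}}(x).$$
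The second formula holds for every entry. Its return check does not use the current environment state, so its residual is independent of $x'$ given $x$ and $a$.

Summing the differences over $k$ shows that $\mathbb E[D]$ equals the gap divided by $HK$. The gap exceeds $\gamma/2$ in absolute value, so $\mathbb E|D|>4\xi$. Since $|D|\le1$, we obtain $\Pr[|D|\ge2\xi]\ge2\xi$. The remaining claims follow from the estimation accuracy $\xi/2$. ∎

We next show that revision never discards a needed entry.

**Lemma 3.** *No designated entry is removed.*

*Proof.* Suppose $e=e_F$ is the first designated entry removed. By (3), each of its flat learners has a fixed target in $\mathcal G$ and receives only valid corrections. None can receive $B+1$ of them. The removal must therefore be caused by a $J$-th test.

Regard a test as the vector $(t(u))_{u\in E_0^{\le2}}\in[0,1]^{d_0}$, where $d_0\le d$. Consider any of the $J$ occasions on which a test $t^*$ is due to be added, with state $x$ and action $a$. No correction was found, so every predictor of $e$ is within $4\eta$ of its target at $x$.

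All designated entries are still live. By (3), $\bar\mu_F(\cdot\mid x)$ is feasible for (1) with objective at most $5\eta$, and the same bound holds for the optimum $p_e$. Let $f=p_e(a,\cdot\mid x)-\bar\mu_F(a,\cdot\mid x)$. Then $\|f\|_2\le\|f\|_1\le2$, and every earlier test $t$ satisfies
$$|\langle f,t\rangle|\le|\langle f,\hat t\rangle|+2\eta\le12\eta.$$
On the other hand, (2), (3) and Lemma 2 give $|\langle f,t^*\rangle|\ge\xi$.

Put $\Lambda=\kappa I+\sum_{t\in\mathcal T_e}tt^\top$. Then
$$f^\top\Lambda f\le4\kappa+144J\eta^2\le\xi^2.$$
Cauchy–Schwarz gives $t^{*\top}\Lambda^{-1}t^*\ge1$, so adding $t^*$ at least doubles $\det\Lambda$.

After $J$ additions, the determinant would be at least $2^J\kappa^{d_0}$. The trace would be at most $d_0(\kappa+J)$, so the determinant would be at most $(\kappa+J)^{d_0}$. This contradicts the choice of $J$. ∎

Call a state *good* for the current model if all of its gaps are at most $\gamma$ in absolute value. Let
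$$\widetilde M_F(y)=\sum_z\bar\mu_F(z\mid y)\,M_z(y)$$
be the law of one true tick followed by the model. The next lemma explains why posterior statistics suffice.

**Lemma 4.** *If $y$ is good, then $\mathrm{TV}(\widetilde M_F(y),M_{e_F}(y))\le\varepsilon/(2H)$ for every $F$.*

*Proof.* Suppress $y$. By (3), averaging the gaps of the moves shows that the means of $\psi_z$ under $\widetilde M_F$ and $Y_{e_F}$ differ by at most $\gamma$. Its means under $Y_{e_F}$ and $M_{e_F}$ also differ by at most $\gamma$.

Let $f=\bar\mu_F-p_{e_F}$, so that $R=\sum_zf(z)M_z$ equals $\widetilde M_F-M_{e_F}$. We have shown that $|\sum_\tau R(\tau)\psi_z(\tau)|\le2\gamma$ for every $z$.

Let $\bar M=\sum_zM_z$. On its support, $\psi_z=M_z/\bar M$, and outside its support $R$ vanishes. Therefore
$$\sum_\tau\frac{R(\tau)^2}{\bar M(\tau)}=\sum_zf(z)\sum_\tau R(\tau)\psi_z(\tau)\le4\gamma.$$
The total mass of $\bar M$ is at most $d$. By Cauchy–Schwarz, $\frac12\sum_\tau|R(\tau)|\le\sqrt{\gamma d}=\varepsilon/(2H)$. ∎

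**Lemma 5.** *Let $b_F$ be the probability that $F$, started from $\nu$, visits a state that is not good within $H$ ticks. Then*
$$\mathbb E_{x\sim\nu}\,\mathrm{TV}(Y_F(x),M_{e_F}(x))\le\varepsilon/2+Hb_F.$$

*Proof.* Let $Q'_k$ run the true capability $F$ for $k$ ticks, replace each frame $G$ on its stack by $e_G$, and continue with the model. Then $Q'_0=M_{e_F}(x)$ and $Q'_H=Y_F(x)$.

Condition on the first $k$ ticks ending at $x_k$ with stack $G\beta$. The continuations under $Q'_k$ and $Q'_{k+1}$ begin with $M_{e_G}(x_k)$ and $\widetilde M_G(x_k)$, respectively. Both then run the model of $e_\beta$ and are cut at the same tick. These common operations cannot increase TV.

By Lemma 4, the conditional distance is at most $\varepsilon/(2H)$ if $x_k$ is good, and it is at most one otherwise. If the stack is empty, the distance is zero. Take expectations and sum over $k<H$. ∎

### A.3 Polynomial-Time Learning

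**Proof of Theorem 2.** An entry undergoes at most $J(1+KB)$ revisions, including its removal. There are thus at most $n_r=mJ(1+KB)+1$ rounds. Cap each localization at $O(\xi^{-1}\log(n_r/\delta))$ trials, and take $N_1=O((H/\varepsilon)\log(mn_r/\delta))$. The algorithm gives up if it reaches the cap or removes $e_0$.

*Correctness.* In the idealized execution, polynomial sample sizes ensure the following, except with total probability $\delta/3$.

1. All estimates are accurate, by Hoeffding's inequality conditional on the past.
2. Every localization succeeds, by Lemma 2.
3. Whenever the current model has $b_F>\varepsilon/(2H)$ for some $F$, one of the $N_1$ fresh runs of $e_F$ visits a state that is not good.

A state that is not good fails an accurate audit. Together with Lemma 3, these events imply that SQS outputs a model with $b_F\le\varepsilon/(2H)$ for all $F$. Lemma 5 then gives error at most $\varepsilon$.

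The number of calls to Same is bounded by a polynomial that does not depend on its error parameter. Set that parameter to $\delta/3$ divided by this bound. The real and idealized executions can then be coupled to agree except with probability $\delta/3$. Adding the probability of missing a frame gives total failure probability at most $\delta$.

*Running time.* It remains to compute $q_z$, for which we use the inside algorithm (Baker 1979). Fix a trajectory of length $l$, and consider a word $u$ started after tick $i$ and shown the recorded states. Let $I_u(i,j)$ be the probability that it emits $a_{i+1},\dots,a_j$ and returns at tick $j$. Let $O_u(i)$ be the probability that it emits $a_{i+1},\dots,a_l$ without returning.

The base cases are $I_\varnothing(i,j)=\mathbf 1\{i=j\}$, $O_\varnothing=0$, $I_e(i,i)=0$ and $O_e(l)=1$. The recurrences are
$$I_e(i,j)=\sum_up_e(a_{i+1},u\mid x_i)\,I_u(i+1,j),\qquad I_{ee'}(i,j)=\sum_kI_e(i,k)\,I_{e'}(k,j),$$
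$$O_e(i)=\sum_up_e(a_{i+1},u\mid x_i)\,O_u(i+1),\qquad O_{ee'}(i)=O_e(i)+\sum_kI_e(i,k)\,O_{e'}(k).$$
Then $q_{(a,u)}$ is $\mathbf 1\{a_1=a\}$ times $I_u(1,l)$ or $O_u(1)$, according to the flag.

A frozen model uses only stored numbers and flat predictors. Evaluating a test therefore never executes another test, and every experiment takes polynomial time. ∎

**Proof of Corollary 1.** Boolean decision lists whose conditions have at most $k$ literals over $V$ can be learned online by a deterministic algorithm that updates only on mistakes. Its mistake bound and time per step are $(2|V|)^{O(k)}$ (Helmbold et al. 1990; see Blum 1998).

Each target $g$ in Definition 2 depends only on which rule fires. Hence $\mathbf 1\{g>i\eta\}$ is such a list for each $1\le i\le1/\eta$. Learn each of these with a hypothesis $h_i$, and predict $\hat g=\eta\sum_ih_i$.

Consider a correction $(x,y)$. If $\hat g(x)<y-3\eta$, counting shows that some $i$ with $i\eta<y-\eta$ has $h_i(x)=0$. If $\hat g(x)>y+3\eta$, some $i$ with $i\eta\ge y+\eta$ has $h_i(x)=1$. Either is a mistake, since $|g(x)-y|\le\eta$, and we update that $h_i$. Thus $B\le(2|V|)^{O(k)}/\eta$. ∎

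### A.4 Finite Environments

**Proof of Theorem 3.** Set
$$H_0=\Big\lceil\frac{4\ell}{\varepsilon}\Big\rceil,\quad\varepsilon_1=\frac{\varepsilon^2}{8H_0},\quad\zeta=\frac{\varepsilon_1}{4K},\quad L=H_0\ln\frac1\zeta,\quad\pi_0=\frac{\varepsilon^2}{4LH_0}.$$

*Discovery.* Take $H=\lceil3\ell/\pi_0\rceil$ and $v=\pi_0/6$. Build $E=E_0$ from $\lceil(3n|X|/\pi_0)\ln(3n|X|/\delta)\rceil$ runs from $\nu$. Call $(F,x)$ *covered* if $F$ is on top in state $x$ in a usable recorded run.

By Markov's inequality and Theorem 1(a), a run is unusable with probability at most $2\pi_0/3$. Except with probability $\delta/3$, every pair that occurs in a usable run with probability at least $\pi_0/(3n|X|)$ is covered. A fresh run then meets an uncovered pair with probability at most $\pi_0$.

Designate entries for the frames in usable recorded runs, with $e_{F_0}=e_0$, and put $e_F=e_0$ for all other frames. Idealize the return checks of designated entries as before, at a cost of $\delta/3$ in probability.

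*Fitting.* A superscript $h$ indicates that $h$ ticks remain. All model rules lie in
$$\mathcal P=\{p\in\Delta(\mathcal Z):\ p(a,\varnothing)\ge\zeta\text{ and }p(a,e_0)\ge\zeta\text{ for all }a\}.$$
For $h=1,\dots,H_0$, each entry $e$ and each recorded state $x$, sample trajectories from $Y_e^h(x)$. Choose $p_e^h(\cdot\mid x)\in\mathcal P$ to approximately minimize the empirical mean of
$$-\ln\textstyle\sum_zp(z)\,q_z^h(\tau).$$
The factors $q_z^h$ involve only rules already fitted. At unrecorded states, use any fixed element of $\mathcal P$.

The constraints defining $\mathcal P$ give every trajectory an agent factor of at least $\zeta^h$. The loss is therefore convex, takes values in $[0,L]$, and is $e^L$-Lipschitz in $\ell_1$. A net of radius $\varepsilon_1e^{-L}/10$ has logarithmic size $O(d(L+\log(d/\varepsilon_1)))$.

Hoeffding's inequality on this net, together with the ellipsoid method, gives expected loss within $\varepsilon_1$ of the optimum over $\mathcal P$ in polynomial time. This holds for all fits simultaneously, except with probability $\delta/3$.

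*Error.* Let $C_h(F,x)=\mathrm{KL}(Y_F^h(x)\,\|\,M_{e_F}^h(x))$. The environment factors cancel, so $C_h\le L$ always. The set $\mathcal P$ contains a point that dominates $(1-2K\zeta)\bar\mu_F(\cdot\mid x)$, and $-\ln(1-2K\zeta)\le\varepsilon_1$. For a covered pair, it follows that
$$C_h(F,x)\le2\varepsilon_1+\mathrm{KL}\Big(Y_F^h(x)\,\Big\|\sum_{a,w}\mu_F(a,w\mid x)\,M^h_{(a,e_w)}(x)\Big).$$

Reveal $w$ and the return time of its first frame in both laws. This can only increase KL. By the chain rule, the last term is at most the expected sum of $C_{h'}(G,x')$ over the frames $G$ of $w$ that start before the horizon. Here $x'$ and $h'$ are the state and the remaining time when $G$ reaches the top in the true run.

Unroll this inequality, stopping at uncovered pairs. Exactly one frame occurrence starts at each tick, so
$$\mathbb E_{x\sim\nu}\,C_{H_0}(F_0,x)\le2H_0\varepsilon_1+LH_0\pi_0=\varepsilon^2/2.$$
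Pinsker's inequality bounds the TV distance of the cut runs by $\varepsilon/2$. The true run exceeds $H_0$ ticks with probability at most $\varepsilon/4$. The complete runs are therefore within $\varepsilon$, whatever the model does after tick $H_0$. ∎

**Proof of Corollary 2.** Use a one-state environment with terminals as actions. Take as frames the start symbol and the nonempty suffixes of the nonterminal strings on right-hand sides. The frame $[G\omega]$ samples a production $G\to a\omega'$, emits $a$, and is replaced by $[\omega'][\omega]$, omitting empty strings. Its snapshots behave exactly like those of the leftmost derivation. Apply Theorem 3. ∎

### A.5 Hardness Without Snapshots

**Proof of Proposition 1.** Use a one-state environment. The agent emits $k$ uniform bits and then a secret parity of those bits, flipped with probability $1/4$. Its frame records the position and the running parity. Every reachable frame occurs with probability at least $1/2$, and the rules are trivially flat-learnable. Without snapshots, all interaction can be simulated from independent noisy-parity examples.

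Learn a model with $H=k+1$ and $\varepsilon=1/40$. For $z\in\{0,1\}^k$, let $h(z)$ be the final bit that gives the likelier completed run. Each $z$ on which $h$ differs from the parity contributes at least $2^{-k}/4$ to TV. Hence $h$ errs on at most a tenth of the inputs. For a uniform $z$, the value $h(z)\oplus h(z\oplus\mathbf e_i)$ equals the $i$-th secret bit with probability at least $4/5$. Majority votes recover the secret. ∎

## Appendix B: Limitations

The learned model may contain spurious and duplicate frames. Apart from the start frame, SQS does not identify which of them correspond to the agent's own. The internal decomposition is not identifiable in general, because consecutive frames can be merged without changing the outcome of any experiment.

The model describes the agent, so predicting outcomes still uses the environment simulator. The polynomials have high degree, and we report no experiments.
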